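\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dto}{\xrightarrow{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Exact Rates and Limit Laws for Arbitrarily Degenerate U-Statistics of Stationary $m$-Dependent and Near-Epoch-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

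\begin{abstract}
\noindent This paper determines the convergence rate and the limit law of an order-$k$ $U$-statistic of stationary $m$-dependent data, for any fixed kernel with square-integrable summands. Unless the statistic is eventually constant, there is an integer $s\in\{1,\ldots,2k\}$ such that $n^{s/2}$ times the centred statistic converges, together with its variance, to a non-degenerate limit. All $2k$ rates occur, against $k$ in the classical i.i.d.\ theory. The limit is a sum of iterated It\^o integrals whose polynomial kernels may depend on the two ends of the sample. For $k\geq2$, with kernels allowed to be asymmetric and to depend on short gaps between dates, the set of limit laws at each rate is identified exactly. The limit theorem extends to stationary near-epoch dependence on an i.i.d.\ base when the kernel approximation errors satisfy $\sum_r r^{k-1}\rho_r<\infty$, the exceptional case then being a variance of order $o(n^{-2k})$. It can fail when $\rho_r=O(r^{-k})$. Under $m$-dependence with a known bound on $m$, subsampling with an estimated $s$ gives pointwise valid confidence intervals at the exact rate, with no non-degeneracy condition.
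\end{abstract}

\section{Introduction}

Limit theorems for $U$-statistics of dependent data usually start from a chosen normalisation. The statistic is multiplied by $\sqrt n$, or by $n^{c/2}$ if its first non-zero Hoeffding projection has order $c$, and a limit is derived at that scale. For i.i.d.\ data the choice is always right, because a non-zero projection has a non-degenerate limit (Rubin and Vitale, 1980; Dynkin and Mandelbaum, 1983; Janson, 1997, Ch.~11). For time series it can be wrong, because a non-zero projection can have zero long-run variance. This possibility is present whenever the observation is a vector of lags, as in statistics of serial dependence, reversibility or ordinal patterns: a function $g(X_t)-g(X_{t-1})$ of the pair $(X_{t-1},X_t)$ telescopes when summed. If the limit at the chosen scale turns out to be constant, the theory gives neither the true rate nor a distribution on which to base inference.

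The results below settle this question for the stationary versions of the two time-series schemes in Tsyawo (2026), namely exact $m$-dependence and near-epoch dependence (NED) on an i.i.d.\ base, the latter under a summability condition. That paper splits the index tuples into lag-generic tuples and lag collisions, bounds the collisions as remainders, and proves central limit theorems when the variance of the first projection is bounded away from zero. Without such a lower bound, collisions can be the leading term. Telescoping also creates new collisions, between neighbouring indices and between an index and an end of the sample. The device used here is a normal form that keeps all these terms exactly and reduces them until no further cancellation is possible.

For $m$-dependent data, asymptotic normality goes back to Sen (1963). The closest work is Janson (2023), which treats asymmetric and gap-constrained statistics, characterises when the leading variance vanishes, and shows that non-normal limits then occur under other normalisations. For ordinary sums, zero long-run variance is described by the coboundary criterion of Leonov (1961); see Janson (2015) for the $m$-dependent case. Degenerate kernels under weak dependence are studied by Eagleson (1979), Borisov and Volodko (2008), Leucht (2012), Beutner and Z\"ahle (2014), and Denker and Gordin (2014). The last of these uses a multivariate form of the martingale--coboundary decomposition of Gordin (1969), an idea also used here. Giraudo (2021) analyses order-$2$ statistics of functions of i.i.d.\ sequences by summing over finite-window approximations. These results give limits at a normalisation prescribed in advance. I know of no earlier theorem that gives a non-degenerate limit for every kernel, even for $1$-dependent data.

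There are three contributions. First, under stationary $m$-dependence every square-integrable statistic of order $k$ that is not eventually constant has an exact rate $n^{-s/2}$, $1\leq s\leq 2k$, and a non-degenerate limit in an explicit class $\cL(k,s)$. For $k\geq2$, every member of that class is attained by a kernel that may be asymmetric and gap-dependent. Second, the limit theorem is carried to stationary NED data under a summability condition whose exponent is sharp. Truncation alone cannot do this, since each truncated statistic may fluctuate at a larger order than the original. Third, under $m$-dependence the exponent $s$ and the limit law are estimated consistently, which gives confidence intervals for every non-constant square-integrable kernel. Stationarity and a fixed kernel are assumed throughout, whereas Tsyawo (2026) allows heterogeneous data.

Section~\ref{sec:two} presents the order-$2$ case and Section~\ref{sec:k} the general theory. Section~\ref{sec:inf} treats inference, Section~\ref{sec:ill} gives illustrations, and Section~\ref{sec:con} concludes. All proofs are in the supplementary material.

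\paragraph{Notation:} $\|\cdot\|_2$ is the $L_2$ norm and $\V$ denotes variance. State spaces are standard Borel, kernels are measurable, and stationarity is strict. Tensor products are Hilbert tensor products. The value of $C$ may differ from line to line.

\section{Order-2 Theory}\label{sec:two}

The order-$2$ case already shows the effects of both collisions and sample ends.

\begin{assumption}[Exact $m$-dependence]\label{ass:m}
$\{W_t\}_{t\in\mathbb Z}$ is stationary with marginal law $P$, and $\sigma(W_t:t\leq0)$ is independent of $\sigma(W_t:t>m)$ for a fixed $m\geq0$.
\end{assumption}

Let $U_{n,2}:=\binom n2^{-1}\sum_{1\leq t<t'\leq n}\varphi(W_t,W_{t'})$ for a symmetric kernel $\varphi$. Write its Hoeffding decomposition under $P$ as $\varphi(x,y)=\theta+\varphi_1(x)+\varphi_1(y)+\varphi_2(x,y)$. On the centred functions in $L_2(P)$, define the long-run covariance operator $\Sigma$ by
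\[
\langle f,\Sigma g\rangle:=\sum_{|h|\leq m}\operatorname{Cov}\big(f(W_0),g(W_h)\big).
\]
Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of $\Sigma^{1/2}\Phi\Sigma^{1/2}$, where $\Phi$ is the integral operator with kernel $\varphi_2$. Below, $N,N_1,N_2,\ldots$ are standard normal, $\xi^-$ and $\xi^+$ are uniform on $[0,1]$, and all are independent.

\begin{theorem}[Four regimes]\label{thm:two}
Suppose Assumption~\ref{ass:m} holds and $\varphi(W_0,W_t)\in L_2$ for all $t\geq1$. Put $\widetilde U_n:=U_{n,2}-\E U_{n,2}$.
\begin{enumerate}[(a)]
\item $\sqrt n\,\widetilde U_n\dto2\langle\varphi_1,\Sigma\varphi_1\rangle^{1/2}N$.
\item If that limit is zero, then $\varphi_1(W_t)=Y_t-Y_{t-1}$ for a centred stationary sequence $Y_t\in L_2$, and
\[
n\widetilde U_n\dto2(Y^+-Y^-)+\sum_i\lambda_i(N_i^2-1),
\]
where $Y^-$ and $Y^+$ are copies of $Y_0$, independent of each other and of the $N_i$.
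\item If that limit is also zero, then $n^{3/2}\widetilde U_n\dto\tau(\xi^-,\xi^+)N$ for some square-integrable $\tau$.
\item If that limit is also zero, then $n^2\widetilde U_n\dto F(\xi^-,\xi^+)$ for some centred square-integrable $F$. This limit is zero only if $U_{n,2}$ is almost surely constant for all large $n$.
\end{enumerate}
\end{theorem}

\noindent Part (a) and the weighted chi-square term in (b) are classical. The variables $Y^\pm$ and $\xi^\pm$ represent the observations near the two ends of the sample, whose influence does not average out. Regimes (c) and (d) have no counterpart for i.i.d.\ data. In (c) the limit is a normal variance mixture, and the collision pairs can contribute to it.

\section{Order-$k$ Theory}\label{sec:k}

Fix integers $k\geq1$ and $D\geq1$. For dates $t_1\leq\cdots\leq t_k$, let $\gamma(t):=(\min\{t_{a+1}-t_a,D\})_{a<k}$ record the short gaps. Given one kernel $\varphi_\gamma$ for each value of $\gamma$, not necessarily symmetric, define
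\begin{equation}\label{eq:stat}
S_n:=\sum_{1\leq t_1\leq\cdots\leq t_k\leq n}\varphi_{\gamma(t)}(W_{t_1},\ldots,W_{t_k}),\qquad U_n:=n^{-k}S_n.
\end{equation}
Up to a factor with a positive limit, this covers complete $U$-statistics, $V$-statistics, averages over lag-generic tuples, and the constrained sums of Janson (2023) divided by $n^k$.

\begin{assumption}[Moments]\label{ass:mom}
Every summand in \eqref{eq:stat} is square integrable.
\end{assumption}

\subsection{The limit laws}

Let $B^1,B^2,\ldots$ be independent standard Brownian motions, independent of $(\xi^-,\xi^+)$. Put $\Delta_c:=\{u:0<u_1<\cdots<u_c<1\}$. For a square-integrable $\Gamma:\Delta_c\times[0,1]^2\to\ell_2(\mathbb N^c)$, define the iterated It\^o integral
\[
J_c(\Gamma):=\sum_{i\in\mathbb N^c}\int_{\Delta_c}\Gamma_i(u;\xi^-,\xi^+)\,dB^{i_1}_{u_1}\cdots dB^{i_c}_{u_c},\qquad J_0(\Gamma):=\Gamma(\xi^-,\xi^+).
\]

\begin{definition}\label{def:L}
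For $1\leq s\leq2k$, the class $\cL(k,s)$ consists of the laws of the centred, non-zero variables $Z=\sum_cJ_c(\Gamma_c)$. The sum is over $0\leq c\leq\min\{s,2k-s\}$ with $c\equiv s\pmod2$, and the kernels satisfy two restrictions.
\begin{enumerate}[(i)]
\item $\Gamma_c$ is a polynomial in $u$ of degree at most $k-(s+c)/2$, with coefficients in $L_2([0,1]^2;\ell_2(\mathbb N^c))$.
\item When present, $\Gamma_s$ does not depend on $(\xi^-,\xi^+)$, and $\Gamma_{s-2}$ is the sum of a function of $(u,\xi^-)$ and a function of $(u,\xi^+)$.
\end{enumerate}
\end{definition}

\noindent Thus $\cL(k,1)$ is the set of non-degenerate centred normal laws. At the other extreme, the laws in $\cL(k,2k)$ are generated by the sample ends alone.

\subsection{Exact $m$-dependence}

\begin{theorem}[Exact rate and limit law]\label{thm:m}
Suppose Assumptions~\ref{ass:m} and~\ref{ass:mom} hold. Either $U_n$ is almost surely constant for all large $n$, or there are an integer $s\in\{1,\ldots,2k\}$ and a variable $Z$ with law in $\cL(k,s)$ such that
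\begin{equation}\label{eq:main}
n^{s/2}(U_n-\E U_n)\dto Z\qquad\text{and}\qquad n^s\,\V[U_n]\to\E Z^2\in(0,\infty).
\end{equation}
\end{theorem}

\noindent The theorem needs no continuity of the kernel and no joint densities. The data need not be a finite-window function of an i.i.d.\ sequence. The proof obtains $s$ and $Z$ from the kernel by finitely many linear operations. The next result shows that its conclusion cannot be narrowed.

\begin{theorem}[Attainability]\label{thm:conv}
Let $k\geq2$ and $1\leq s\leq2k$.
\begin{enumerate}[(a)]
\item Every law in $\cL(k,s)$ is the limit in \eqref{eq:main} for some statistic \eqref{eq:stat} with $D=2$ that satisfies Assumptions~\ref{ass:m} and~\ref{ass:mom} with $m=1$.
\item The exponent $s$ occurs for a complete order-$k$ $U$-statistic with a bounded symmetric kernel and stationary $1$-dependent data.
\end{enumerate}
\end{theorem}

\subsection{Near-epoch dependence}

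The approximation condition is placed directly on the summands.

\begin{assumption}[Kernel-level NED]\label{ass:ned}
$W_t=\Psi((\varepsilon_{t+h})_{h\in\mathbb Z})$ for an i.i.d.\ sequence $\{\varepsilon_t\}$. Write $\varepsilon_t^{[r]}:=(\varepsilon_{t-r},\ldots,\varepsilon_{t+r})$. There are a non-increasing sequence $\rho_r$ and kernels $\varphi^{[r]}_\gamma$ such that, for all $r\geq1$ and $t_1\leq\cdots\leq t_k$,
\[
\big\|\varphi_{\gamma(t)}(W_{t_1},\ldots,W_{t_k})-\varphi^{[r]}_{\gamma(t)}(\varepsilon^{[r]}_{t_1},\ldots,\varepsilon^{[r]}_{t_k})\big\|_2\leq\rho_r .
\]
\end{assumption}

\noindent For a complete $U$-statistic and a time-invariant $\Psi$, the NED condition of Tsyawo (2026), together with either branch of its kernel perturbation condition, gives such a bound.

\begin{theorem}[Exact rate and limit law under NED]\label{thm:ned}
Let $q\in\{1,\ldots,2k\}$.
\begin{enumerate}[(a)]
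\item Suppose Assumptions~\ref{ass:mom} and~\ref{ass:ned} hold and $\sum_rr^{q/2-1}\rho_r<\infty$. Either $\V[U_n]=o(n^{-q})$, or \eqref{eq:main} holds for an integer $s\in\{1,\ldots,q\}$ and a law in $\cL(k,s)$.
\item There is a statistic satisfying Assumptions~\ref{ass:mom} and~\ref{ass:ned} with $\rho_r=O(r^{-q/2})$ for which both alternatives fail.
\end{enumerate}
\end{theorem}

\noindent The full classification is the case $q=2k$. It requires $\sum_rr^{k-1}\rho_r<\infty$, which holds under geometric approximation rates. Its only exception is that the variance of the unnormalised sum $S_n$ tends to zero.

\section{Feasible Inference}\label{sec:inf}

Suppose Assumption~\ref{ass:m} holds for a known $m$, which may exceed the true dependence range. The target is $\theta:=\int\varphi\,dP^k$. A complete $U$-statistic can have a collision bias of order $1/n$, which is not negligible when $s\geq2$. Let $\hat\theta_n$ therefore be the average of $\varphi(W_{t_1},\ldots,W_{t_k})$ over increasing tuples whose gaps all exceed $m$. This estimator is unbiased.

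Theorem~\ref{thm:m} supplies what subsampling with an estimated rate requires (Bertail, Politis and Romano, 1999). Since $s$ is an integer, two block lengths suffice to recover it. Choose $b\to\infty$ with $b/n\to0$. Cut the sample into $L:=\lfloor n/(2b+m)\rfloor$ blocks of length $2b$, leaving $m$ dates between blocks. Let $\hat\theta_{b,i}$ and $\hat\theta_{2b,i}$ be the estimator computed on the first half and on the whole of block $i$. Put
\[
v_h:=\frac1L\sum_{i=1}^L(\hat\theta_{h,i}-\hat\theta_n)^2,\qquad h\in\{b,2b\}.
\]
Let $\hat s$ be the integer nearest to $\log_2(v_b/v_{2b})$, with $\hat s:=1$ if this is undefined, and let $\hat\sigma_n:=(b/n)^{\hat s/2}v_b^{1/2}$. Let $\hat z_p$ be the empirical $p$-quantile of the values $(b/n)^{\hat s/2}(\hat\theta_{b,i}-\hat\theta_n)$. For $\alpha\in(0,1)$ and $\delta\geq0$, set
\[
\mathrm{CI}_\delta:=\big[\hat\theta_n-\hat z_{1-\alpha/2}-\delta\hat\sigma_n,\ \hat\theta_n-\hat z_{\alpha/2}+\delta\hat\sigma_n\big].
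\]

\begin{theorem}[Inference at the exact rate]\label{thm:inf}
Suppose Assumption~\ref{ass:m} holds and $\varphi\in L_2(P^k)$ is not almost everywhere constant.
\begin{enumerate}[(a)]
\item The estimator $\hat\theta_n$ satisfies \eqref{eq:main} for some $s\in\{1,\ldots,2k\}$. Moreover, $\Prob(\hat s=s)\to1$ and $\hat\sigma_n^2/\V[\hat\theta_n]\to1$ in probability.
\item For each fixed $\delta>0$, $\liminf_n\Prob(\theta\in\mathrm{CI}_\delta)\geq1-\alpha$, and $\mathrm{CI}_\delta$ has length $O_p(n^{-s/2})$.
\item If the limit law has no atoms, then $\Prob(\theta\in\mathrm{CI}_0)\to1-\alpha$.
\end{enumerate}
\end{theorem}

\noindent The margin $\delta$ may be arbitrarily small. It is included because end effects can produce atoms when the data are discrete. These statements hold at each fixed law, and no uniformity across regimes is claimed. For exchangeable arrays, uniform inference is studied by Le Minh (2026).

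\section{Illustrations}\label{sec:ill}

In the first three examples, $X_t$ and $X'_t$ are independent i.i.d.\ sequences with mean zero, unit variance and finite fourth moments. The variables $X^-$ and $X^+$ are independent copies of $X_0$.

\begin{example}[An end effect]
The sample covariance of $X_t-X_{t-1}$ and $X_t+X_{t-1}$ is an order-$2$ $U$-statistic. The products $X_t^2-X_{t-1}^2$ telescope, so $nU_{n,2}\dto(X^+)^2-(X^-)^2$. This is regime (b) with no chi-square part.
\end{example}

\begin{example}[A normal limit from collisions]
Take $W_t=X_t-X_{t-1}$ and $\varphi(x,y)=xy$. Then $n(n-1)U_{n,2}=(X_n-X_0)^2-\sum_tW_t^2$, so $n^{3/2}\widetilde U_n\dto\mathcal N(0,4\E X_0^4)$. The Hoeffding rank would suggest rate $1/n$ and a chi-square limit. The corresponding $V$-statistic is $n^{-2}(X_n-X_0)^2$ and has $s=4$.
\end{example}

\begin{example}[A variance mixture]
Take $W_t=(X_t-X_{t-1},X'_t)$ and $\varphi((x,y),(x',y'))=xy'+x'y$. The sum over pairs equals $(X_n-X_0)\sum_tX'_t-\sum_t(X_t-X_{t-1})X'_t$. Hence $n^{3/2}U_{n,2}\dto2\{(X^+-X^-)^2+2\}^{1/2}N$.
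\end{example}

\begin{example}[Pattern counts]
A uniform random permutation is generated by the ranks of i.i.d.\ uniforms. Theorem~\ref{thm:m} therefore applies to every linear combination of pattern counts with adjacency constraints. For unconstrained patterns, the orders of magnitude are analysed by Even-Zohar (2020). A stationary, irreducible, aperiodic finite-state Markov chain satisfies Assumption~\ref{ass:ned} at a geometric rate for every kernel, by coupling from the past (Propp and Wilson, 1996). Theorem~\ref{thm:ned} therefore applies to linear combinations of subsequence counts in Markov text.
\end{example}

\section{Conclusion}\label{sec:con}

For stationary $m$-dependent data, square integrability alone gives a $U$-statistic that is not eventually constant an exact rate and a non-degenerate limit. Dependence doubles the number of possible rates and brings collisions and sample ends into the limit. The same classification holds under sufficiently fast near-epoch dependence on an i.i.d.\ base. Whether it holds for every rapidly $\beta$-mixing sequence is left open.

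\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}\small
\item Bertail, P., Politis, D. N. and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence. \emph{J. Amer. Statist. Assoc.} 94.
\item Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of $U$- and $V$-statistics. \emph{Bernoulli} 20.
\item Borisov, I. S. and Volodko, N. V. (2008). Orthogonal series and limit theorems for canonical $U$- and $V$-statistics of stationary connected observations. \emph{Siberian Adv. Math.} 18.
\item Denker, M. and Gordin, M. (2014). Limit theorems for von Mises statistics of a measure preserving transformation. \emph{Probab. Theory Related Fields} 160.
\item Diananda, P. H. (1955). The central limit theorem for $m$-dependent variables. \emph{Proc. Cambridge Philos. Soc.} 51.
\item Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11.
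\item Eagleson, G. K. (1979). Orthogonal expansions and $U$-statistics. \emph{Austral. J. Statist.} 21.
\item Even-Zohar, C. (2020). Patterns in random permutations. \emph{Combinatorica} 40.
\item Giraudo, D. (2021). Limit theorems for $U$-statistics of Bernoulli data. \emph{ALEA} 18.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Janson, S. (2015). On degenerate sums of $m$-dependent variables. \emph{J. Appl. Probab.} 52.
\item Janson, S. (2023). Asymptotic normality for $m$-dependent and constrained $U$-statistics, with applications to pattern matching in random strings and permutations. \emph{Adv. Appl. Probab.} 55.
\item Le Minh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
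\item Leonov, V. P. (1961). On the dispersion of time-dependent means of a stationary stochastic process. \emph{Theory Probab. Appl.} 6.
\item Leucht, A. (2012). Degenerate $U$- and $V$-statistics under weak dependence: asymptotic theory and bootstrap consistency. \emph{Bernoulli} 18.
\item Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9.
\item Rubin, H. and Vitale, R. A. (1980). Asymptotic distribution of symmetric statistics. \emph{Ann. Statist.} 8.
\item Sen, P. K. (1963). On the properties of $U$-statistics when the observations are not independent. \emph{Calcutta Statist. Assoc. Bull.} 12.
\item Tsyawo, E. S. (2026). Limit theory for $U$-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\end{list}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
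\begin{center}\Large\bf Supplementary Material\end{center}

Section~\ref{app:mach} builds the normal form and finds its limit. Sections~\ref{app:m}, \ref{app:ned} and~\ref{app:inf} apply it to exact $m$-dependence, near-epoch dependence and inference.

\section{Unified Block-Sum Machinery}\label{app:mach}

In this section $\{V_t\}$ is a stationary $m$-dependent sequence, realised as the coordinate process with shift $T$. It is ergodic. The \emph{i.i.d.\ case} means $m=0$.

\subsection{Local spaces and coboundaries}

Let $\cP_b:=\sigma(V_t:t\leq b)$ and $\cQ_a:=\sigma(V_t:t\geq a)$, both completed. Put
\[
\cA[a,b]:=\cQ_a\cap\cP_b,\qquad\cA(-\infty,b]:=\cP_b,\qquad\cA[a,\infty):=\cQ_a.
\]
The field $\cA[a,b]$ can be larger than $\sigma(V_a,\ldots,V_b)$, and this enlargement is what makes coboundaries local. In the i.i.d.\ case the two fields agree.

Call disjoint intervals \emph{separated} if at least $m$ dates lie between consecutive ones. The fields of separated intervals are mutually independent. Indeed, those up to a given interval lie in some $\cP_b$, and the next lies in $\cQ_{b+m+1}$. Define
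\[
H_\ell:=L_2(\cA[1-\ell,0])\quad(\ell\geq1),\qquad H^-_\ell:=L_2(\cP_\ell),\quad H^+_\ell:=L_2(\cQ_{1-\ell})\quad(\ell\geq0).
\]
Each of these spaces increases with $\ell$.

Consider the centred $L_2$ variables that are measurable for some $\cA[a,b]$. On them, $\sum_h\E[f\cdot g\circ T^h]$ is a positive semidefinite form. Let $\mathfrak h$ be the separable Hilbert space it defines, and let $\Lambda$ be the canonical map into $\mathfrak h$. Then $\Lambda(f\circ T)=\Lambda f$, and $\Lambda$ is bounded on the centred part of $H_\ell$. Let $K_\ell$ be its kernel there.

\begin{lemma}[Splitting]\label{lem:split}
\begin{enumerate}[(a)]
\item There is a bounded linear map $g\mapsto Y$ from $K_\ell$ to the centred part of $L_2(\cP_0\cap\cQ_{2-\ell})$ such that $g=Y-Y\circ T^{-1}$. In particular, $Y$ and $Y\circ T^{-1}$ both lie in $H_\ell$.
\item There is a closed subspace $M_\ell$ of centred variables such that $H_\ell=\mathbb R\oplus K_\ell\oplus M_\ell$, with bounded projections. The map $\Lambda$ is injective on $M_\ell$.
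\item In the i.i.d.\ case one may take $M_\ell=\{g\in H_\ell:\E[g\mid\cP_{-1}]=0\}$, and $\Lambda$ is then isometric on $M_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $g_t:=g\circ T^t$ and $\kappa(h):=\E[gg_h]$. Then $\kappa(h)=0$ for $|h|\geq\ell+m$, and $\sum_h\kappa(h)=0$. Hence, for every $p$,
\[
\|g_1+\cdots+g_p\|_2^2=-\sum_h\min\{|h|,p\}\kappa(h)\leq(\ell+m)^2\|g\|_2^2 .
\]
The averages $N^{-1}\sum_{p=1}^N(g_{1-p}+\cdots+g_0)$ and $-N^{-1}\sum_{p=1}^N(g_1+\cdots+g_p)$ therefore have weak limit points of norm at most $(\ell+m)\|g\|_2$. By the mean ergodic theorem, both limit points solve $g=Y-Y\circ T^{-1}$. The first is $\cP_0$-measurable and the second is $\cQ_{2-\ell}$-measurable. By ergodicity the centred solution is unique. So the two coincide and depend linearly on $g$.

(b) Take the orthogonal complement of $\mathbb R\oplus K_\ell$.

(c) For centred $g\in H_\ell$, put $d_h:=\E[g\mid\cP_{-h}]-\E[g\mid\cP_{-h-1}]$, so that $g=\sum_{h=0}^{\ell-1}d_h$. The map $g\mapsto\sum_hd_h\circ T^h$ is a bounded projection onto the stated space, and it preserves $\Lambda g$. On that space all autocovariances at non-zero lags vanish.
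\end{proof}

In the i.i.d.\ case, $M_\ell$ is always chosen as in (c).

\subsection{Block sums}

Fix $c\geq0$ and lengths $\ell_0,\ell_{c+1}\geq0$ and $\ell_1,\ldots,\ell_c\geq1$. Their \emph{span} is $\sum_a\ell_a+(c+1)m$. Put
\[
\mathcal H:=H^-_{\ell_0}\otimes H_{\ell_1}\otimes\cdots\otimes H_{\ell_c}\otimes H^+_{\ell_{c+1}}.
\]
The two outer factors are the \emph{ends}, and the other $c$ factors are the \emph{slots}. With the conventions $t_0:=\ell_0$ and $t_{c+1}:=n$, call $t=(t_1,\ldots,t_c)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
t_{a+1}-\ell_{a+1}-t_a\geq m,\qquad a=0,\ldots,c.
\end{equation}
This says that $(-\infty,\ell_0]$, the intervals $(t_a-\ell_a,t_a]$ for $1\leq a\leq c$, and $(n-\ell_{c+1},\infty)$ are separated and in that order. By independence, the rule
\[
f_0\otimes\cdots\otimes f_{c+1}\mapsto f_0\prod_{a=1}^{c+1}f_a\circ T^{t_a}
\]
extends to a linear isometry $F\mapsto F[t]$ from $\mathcal H$ into $L_2$. Identities between such evaluations can therefore be checked on product tensors.

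For a polynomial $G(t,n)$ with coefficients in $\mathcal H$, define the \emph{block sum}
\[
I_n(G):=\sum_{t\text{ admissible}}G(t,n)[t].
\]
When $c=0$, the sum has one term if $n$ is at least the span, and is empty otherwise.

Split each end into constants and centred variables. Then $G$ is a sum of terms, each a monomial of some degree $d$ times a tensor with $e\in\{0,1,2\}$ centred ends and $2-e$ constant ends. The \emph{weight} of $G$ is the largest value of $c+d+e$ over its non-zero terms.

For an integer $R\geq1$, let $\cS(R)$ consist of the $L_2$ sequences $(S_n)_{n\geq1}$ that, for all $n\geq R$, equal a fixed finite sum of block sums of weight at most $k$ and span at most $R$. This is a vector space, and it increases with $R$.

\begin{lemma}[Grouping collisions]\label{lem:group}
Suppose each summand of \eqref{eq:stat} is a square-integrable function, determined by $\gamma(t)$, of the windows $(V_{t_a-r},\ldots,V_{t_a+r})$, $1\leq a\leq k$. If $D\leq2r+m+1$, then $(S_n)\in\cS(R)$ for $R=(k+1)(2r+m+1)$.
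\end{lemma}

\begin{proof}
List the intervals $(-\infty,0]$, $[t_1-r,t_1+r],\ldots,[t_k-r,t_k+r]$, $[n+1,\infty)$. Link consecutive members that are not separated, and form the maximal linked groups. If $n\geq R$, the two half-lines lie in different groups. The \emph{shape} of the tuple consists of the grouping and the relative positions within each group. There are finitely many shapes.

The hulls of the groups are separated. Their lengths, measured within $[1,n]$ for the two outer groups, have span at most $R$. Tuples of a given shape correspond bijectively to the admissible right endpoints of the $c$ inner hulls. Dates in different groups differ by at least $2r+m+1\geq D$, so the shape determines $\gamma(t)$.

The summand is thus a fixed square-integrable function of independent groups, that is, $F[t]$ for a fixed $F\in\mathcal H$. Each slot and each non-constant end uses at least one of the $k$ dates. Hence the weight is at most $k$.
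\end{proof}

\subsection{The normal form}

\begin{lemma}[Exact reductions]\label{lem:red}
Let $I_n(G)$ have $c\geq1$ slots. The following hold for every $n$, and none of them increases the weight.
\begin{enumerate}[(a)]
\item \emph{Contact.} The part of the sum with equality in one given constraint of \eqref{eq:adm} is a block sum with $c-1$ slots and the same span.
\item \emph{Widening.} Increasing one length by $1$ changes $I_n(G)$ by a contact sum.
\item \emph{Constants.} If the coefficients of $G$ are constant in slot $a$, then $I_n(G)$ is a block sum with $c-1$ slots and the same span.
\item \emph{Coboundaries.} If the coefficients of $G$ lie in $K_{\ell_a}$ in slot $a$, then $I_n(G)$ equals two contact sums plus a block sum with the same lengths and a lower degree. The latter is zero if $\deg G=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equality in constraint $a\geq1$ means $t_a=t_{a+1}-\ell_{a+1}-m$. Substitute this into $G$, and merge factors $a$ and $a+1$ by the isometry $f\otimes g\mapsto(f\circ T^{-\ell_{a+1}-m})g$. The merged factor has length $\ell_a+m+\ell_{a+1}$. Equality in constraint $0$ fixes $t_1=\ell_0+m+\ell_1$. In that case merge by $f\otimes g\mapsto f\cdot g\circ T^{t_1}$, which gives a left end of length $t_1$. In both cases the remaining constraints are exactly \eqref{eq:adm} for the new lengths. The value of $c$ falls by one, $d$ does not rise, and $e$ rises by at most one.

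(b) The old coefficient space is contained in the new one. The tuples that cease to be admissible are those with equality in one constraint.

(c) Given the other dates, $t_a$ runs from $A:=t_{a-1}+\ell_a+m$ to $B:=t_{a+1}-\ell_{a+1}-m$. The evaluation does not depend on $t_a$. Summing a monomial over this range gives a polynomial in the other variables whose degree is at most one higher. The condition $A\leq B$ is the admissibility constraint obtained by deleting slot $a$ and giving factor $a+1$ the length $\ell_a+m+\ell_{a+1}$.

(d) Let $G_1$ and $G_2$ result from applying $g\mapsto Y$ and $g\mapsto Y\circ T^{-1}$ in slot $a$. Both maps are bounded by Lemma~\ref{lem:split}(a), and $G=G_1-G_2$. Hold the other dates fixed and display only $x=t_a$. For $A<x\leq B$ one has $G_2(x)[x]=G_1(x)[x-1]$. Hence, when $A\leq B$,
\[
\sum_{x=A}^BG(x)[x]=\sum_{x=A}^B\{G_1(x)-G_1(x+1)\}[x]+G_1(B+1)[B]-G_2(A)[A].
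\]
Summing over the other dates turns the last two terms into contact sums. The difference in braces lowers the degree of every monomial.
\end{proof}

\begin{proposition}[Normal form]\label{prop:nf}
Let $(S_n)\in\cS(R)$ and $C_k:=(k+2)^{k+1}$. There are polynomials $G_0,\ldots,G_k$ such that
\[
S_n=\sum_{c=0}^kI_n(G_c)\qquad\text{for all }n\geq C_kR.
\]
Here $G_c$ has $c$ slots, weight at most $k$ and span at most $C_kR$. In every slot, its coefficients lie in the corresponding space $M_\ell$.
\end{proposition}

\begin{proof}
Treat $c=k,k-1,\ldots,1$ in turn. At stage $c$, widen all current terms with $c$ slots to common lengths and add them. This multiplies the bound on the span by at most $k+2$, and the additional terms it creates have $c-1$ slots.

Now split every slot by Lemma~\ref{lem:split}(b). Keep the piece that lies in $M_\ell$ in every slot. Each other piece has a constant slot or a slot in $K_\ell$, so Lemma~\ref{lem:red}(c) or (d) applies to it. This produces terms with $c-1$ slots, and terms with $c$ slots, the same lengths and a lower degree. Repeat the splitting on the latter. Since the degree falls each time, the stage ends after finitely many rounds. The kept pieces add up to $G_c$.

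Finally, widen the terms with no slots to common lengths. This does not change their values once $n\geq C_kR$.
\end{proof}

For $c\geq1$, $I_n(G_c)$ is centred. Centring $S_n$ thus removes the part of $G_0$ with two constant ends, and so $(S_n-\E S_n)\in\cS(C_kR)$.

\subsection{Limits of block sums}

Part (a) of the next lemma is the usual count of linked tuples, as in Janson (2023) and Tsyawo (2026).

\begin{lemma}[Second moments]\label{lem:var}
All sums below are over admissible $t$.
\begin{enumerate}[(a)]
\item If $F\in\mathcal H$ is centred in every slot and $w$ is real-valued, then $\|\sum_tw(t)F[t]\|_2^2\leq C\|F\|^2\sum_tw(t)^2$. The constant depends only on $m$ and the lengths.
\item In the i.i.d.\ case, if $G$ lies in $M_\ell$ in every slot, then $\|I_n(G)\|_2^2=\sum_t\|G(t,n)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose a slot interval $[x,y]$ of $t$ is separated from every slot interval of $t'$. Then $F[t']$ is measurable for $\cP_{x-m-1}\vee\cQ_{y+m+1}$. This field is independent of $\cA[x,y]$, so $F[t]$ has zero conditional mean given it. Thus $\E F[t]F[t']=0$. Each tuple therefore has a bounded number of partners with a non-zero product moment. Bound each such moment by $\|F\|^2$ and use $2|w(t)w(t')|\leq w(t)^2+w(t')^2$.

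(b) For $t\neq t'$, let $a$ be the last index at which they differ, say with $t_a>t'_a$. The term at $t'$ does not involve $V_{t_a}$. Integrating out $V_{t_a}$ annihilates the term at $t$. Hence the terms are orthogonal.
\end{proof}

Let $V^-$ and $V^+$ be independent copies of the whole sequence, generated by $\xi^-$ and $\xi^+$. Embed $\mathfrak h$ in $\ell_2$. For a tensor $F$ that is centred in every slot, let $\Lambda_cF$ result from applying $\Lambda$ in each slot and evaluating the two ends at $V^-$ and $V^+$. This is an $\ell_2(\mathbb N^c)$-valued function of $(\xi^-,\xi^+)$.

\begin{lemma}[Convergence]\label{lem:conv}
Let $G$ have $c$ centred slots, and let $j$ be an integer with $c+2\deg G\leq j$. Let $G^*$ be the homogeneous part of $G$ of degree $(j-c)/2$, taken as zero if $j-c$ is odd. Then
\[
n^{-j/2}I_n(G)\dto J_c(\Gamma),\qquad\Gamma(u):=\Lambda_cG^*(u,1).
\]
The convergence holds jointly for finitely many such $G$, and with second moments.
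\end{lemma}

\begin{proof}
By Lemma~\ref{lem:var}(a), monomials of degree below $(j-c)/2$ are negligible in $L_2$. Each remaining term has the form $n^{-c/2}\sum_tw(t/n)F[t]$, with $w$ a monomial.

Approximate $F$ by a finite sum of product tensors with centred slots. Approximate $w$ in $L_2(\Delta_c)$ by a linear combination of indicators of boxes whose closures lie in $\Delta_c$. By Lemma~\ref{lem:var}(a) and the convergence of Riemann sums, the upper limit in $n$ of the resulting $L_2$ error can be made arbitrarily small. By the It\^o isometry, the same holds for the error in the proposed limit.

It therefore suffices to treat finitely many terms that, for large $n$, equal
\[
f_0\cdot(f_{c+1}\circ T^n)\cdot\prod_{a=1}^cn^{-1/2}\sum_{t\in nA_a}f_a\circ T^t .
\]
Here $A_1,\ldots,A_c$ are intervals at a positive distance from each other and from $0$ and $1$. For large $n$, the family of all left ends, the family of all partial sums, and the family of all right ends are mutually independent. The joint law of the ends does not depend on $n$.

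The partial sums converge jointly by the central limit theorem for stationary finitely dependent sequences with finite variance (Diananda, 1955). The limiting covariance for $(f,A)$ and $(f',A')$ is $|A\cap A'|\langle\Lambda f,\Lambda f'\rangle$. The product thus converges to the stated iterated integral.

Each normalised partial sum has uniformly integrable squares, because its variance also converges. Within one product the factors are independent, so the product has uniformly integrable squares too. This gives convergence of second moments.
\end{proof}

Define the \emph{order} of a normal form as $\max\{c+2\deg G_c:G_c\neq0\}$, or $-\infty$ if every $G_c$ vanishes. The order is at most $2k$.

\begin{proposition}[No further cancellation]\label{prop:lim}
Let $(S_n)$ have a normal form of order at most $j$, where $0\leq j\leq2k$. Then
\[
n^{-j/2}S_n\dto Z:=\sum_cJ_c(\Gamma_c),\qquad\Gamma_c(u):=\Lambda_cG_c^*(u,1),
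\]
with second moments, and jointly for finitely many such sequences. The limit is non-zero if and only if the order equals $j$. For $s:=2k-j\geq1$, the range of $c$ and the kernels $\Gamma_c$ are as in Definition~\ref{def:L}. For $j=2k$, the limit is a constant.
\end{proposition}

\begin{proof}
Convergence follows from Lemma~\ref{lem:conv}. Integrals of different orders are orthogonal, so
\begin{equation}\label{eq:iso}
\E Z^2=\sum_c\int_{\Delta_c}\|\Lambda_cG_c^*(u,1)\|^2\,du .
\end{equation}
The order equals $j$ exactly when some $G_c^*$ is non-zero. A non-zero homogeneous polynomial cannot vanish almost everywhere on $\Delta_c\times\{1\}$. A tensor product of bounded injective operators is injective, because its adjoint has dense range. By Lemma~\ref{lem:split}(b), $\Lambda_c$ is therefore injective on the coefficient space of $G_c$. Hence \eqref{eq:iso} is positive exactly when the order equals $j$.

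A non-zero term of $G_c^*$ has degree $d=(j-c)/2=k-(s+c)/2$. So $c\equiv s\pmod2$ and $c\leq2k-s$. The weight bound $c+d+e\leq k$ becomes $c+2e\leq s$. This gives $c\leq s$ and restriction (ii). If $s=0$, it forces $c=e=0$.
\end{proof}

\section{Proofs for Exact $m$-Dependence}\label{app:m}

\subsection{Proof of Theorem~\ref{thm:m}}

Take $V=W$, and enlarge $m$ so that $D\leq m+1$. By Lemma~\ref{lem:group} with $r=0$ and Proposition~\ref{prop:nf}, the sequence $S_n-\E S_n$ has a normal form. If that form vanishes, then $S_n$ is almost surely constant for all large $n$.

Otherwise, apply Proposition~\ref{prop:lim} with $j$ equal to the order. The limit is non-zero, and it is centred by uniform integrability. It is therefore not constant, so $j\leq2k-1$. Setting $s=2k-j$ gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Start from
\[
\binom n2U_{n,2}=\binom n2\theta+(n-1)\sum_{t=1}^n\varphi_1(W_t)+\sum_{t<t'}\varphi_2(W_t,W_{t'}).
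\]
Group the last sum as in Lemma~\ref{lem:group}. One shape gives the block sum with two centred slots and coefficient $1\otimes\varphi_2\otimes1$. Every other shape gives a block sum of degree zero with at most one slot. If it has a slot, then either that slot is centred or both ends are constant. After centring, these other terms are $O(\sqrt n)$ in $L_2$ by Lemma~\ref{lem:var}(a), and the two-slot term is $O(n)$. Part (a) now follows from the central limit theorem for $\sum_t\varphi_1(W_t)$.

In part (b), Lemma~\ref{lem:split}(a) with $\ell=1$ turns the linear term into $(n-1)(Y_n-Y_0)$. This is a block sum with no slots and degree one. Apply Lemma~\ref{lem:conv} with $j=2$. The symmetric tensor $(\Lambda\otimes\Lambda)\varphi_2$ corresponds to the operator $\Lambda\Phi\Lambda^*$, where $\Lambda^*\Lambda=\Sigma$ on centred functions of $W_0$. Its non-zero eigenvalues are thus those among the $\lambda_i$, and its iterated integral over $\Delta_2$ is $\frac12\sum_i\lambda_i(N_i^2-1)$. This proves (b).

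If the limits in (a) and (b) vanish, Theorem~\ref{thm:m} leaves three possibilities: $s=3$, $s=4$, or eventual constancy. In $\cL(2,3)$ only $c=1$ occurs, with a kernel that does not depend on $u$. Such a variable is conditionally centred normal given $(\xi^-,\xi^+)$. In $\cL(2,4)$ only $c=0$ occurs. This proves (c) and (d). \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

\paragraph{Part (a).} Let $V_t=(a_t,x_t,b_t)$ be i.i.d.\ triples of independent uniforms. The sequence $W_t:=(a_{t-1},a_t,x_t,b_t,b_{t+1})$ is stationary and $1$-dependent. Fix an orthonormal basis of the centred part of $L_2[0,1]$. It identifies each coefficient of $\Gamma_c$ with a square-integrable function $F(a,x_1,\ldots,x_c,b)$ that is centred in each $x_i$.

Put $d:=k-(s+c)/2$, $u_0:=0$ and $u_{c+1}:=1$. Polynomials of degree at most $d$ are spanned by the products $\prod_{i=0}^c(u_{i+1}-u_i)^{d_i}/d_i!$ with $\sum_id_i=d$. By restriction (ii), $\Gamma_c$ is a finite sum of such products, each multiplied by an $F$ that depends on $e\leq(s-c)/2$ of the two arguments $a$ and $b$. In particular, $c+d+e\leq k$. For each such term define
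\[
R_n:=\sum_{1\leq t_1<\cdots<t_c\leq n}\ \prod_{i=0}^c\binom{t_{i+1}-t_i-1}{d_i}\,F(a_0,x_{t_1},\ldots,x_{t_c},b_{n+1}),
\]
where in this display $t_0=0$ and $t_{c+1}=n+1$. This is a centred block sum for $V$. By Lemma~\ref{lem:conv}, the sum of all the $R_n$, divided by $n^{k-s/2}$, converges with second moments to the prescribed law. It remains to write each $R_n$ in the form \eqref{eq:stat}.

Suppose $c+d\geq1$. The binomial coefficients count placements of $d$ extra dates, so $R_n$ is an unweighted sum over $c+d$ strictly increasing dates. Let $p$ be the first of these and $p'$ the last. If $F$ depends on $a$ or on $b$, use the corresponding identity
\begin{align*}
F(a_0,\cdot)&=F(a_{p-1},\cdot)+\sum_{1\leq t<p}\{F(a_{t-1},\cdot)-F(a_t,\cdot)\},\\
F(\cdot,b_{n+1})&=F(\cdot,b_{p'+1})+\sum_{p'<t\leq n}\{F(\cdot,b_{t+1})-F(\cdot,b_t)\}.
\end{align*}
Each identity adds one date $t$, with its first term assigned to the tie $t=p$ or $t=p'$. The result has the form \eqref{eq:stat} with $c+d+e\leq k$ dates.

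Suppose instead that $c+d=0$. Put $A(p,p'):=F(a_{p-1},b_{p'+1})$ for $p\leq p'$, and $A(p,p'):=0$ otherwise. Then
\[
R_n=A(1,n)=\sum_{1\leq p\leq p'\leq n}\{A(p,p')-A(p+1,p')-A(p,p'-1)+A(p+1,p'-1)\}.
\]
The summand is a function of $W_p$, $W_{p'}$ and $\min\{p'-p,2\}$. This uses $2\leq k$ dates.

In both cases the summands are square integrable. A sum over fewer than $k$ dates becomes a sum over $k$ dates by requiring the additional dates to equal the last one.

\paragraph{Part (b).} Let $W_t:=(x_{t-1},x_t)$ and $1\leq p\leq k$. Call $p$ points of $[0,1]^2$ a chain if they can be listed as $(y_0,y_1),\ldots,(y_{p-1},y_p)$ with distinct $y_i$. Such a listing is unique. Let $\psi$ equal $g(y_0,y_1)$ on chains and zero elsewhere. Let $\varphi$ be the sum of $\psi$ over all $p$-subsets of its $k$ arguments.

Almost surely, the chains in the sample are exactly the runs of $p$ consecutive dates. The complete $U$-statistic therefore equals
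\[
\binom nk^{-1}\binom{n-p}{k-p}\sum_{t=1}^{n-p+1}g(W_t),
\]
and the prefactor is of exact order $n^{-p}$. The choice $g=y_1$ gives $s=2p-1$. The choice $g=y_1-y_0$ gives $s=2p$. \qed

\section{Proofs for Near-Epoch Dependence}\label{app:ned}

Here $V=\varepsilon$ and $m=0$. For a sequence $S=(S_n)_{n\geq1}$, put
\[
|S|_j:=\sup_{n\geq1}n^{-j/2}\|S_n\|_2,\qquad[S]_j:=\limsup_{n\to\infty}n^{-j/2}\|S_n\|_2 .
\]

\subsection{Two bounds that are uniform in the span}

The first lemma isolates the leading part of a sequence at a cost that does not grow with the span. The second shows that, once this part is removed, the exponent can be lowered at a cost of $\sqrt R$. In both lemmas, $1\leq j\leq2k$ and $C$ depends only on $k$.

\begin{lemma}[Leading part]\label{lem:lift}
If $S\in\cS(R)$ and $|S|_j<\infty$, then there is $Q\in\cS(C_kR)$ with $[S-Q]_j=0$ and $|Q|_j\leq C[S]_j$.
\end{lemma}

\begin{proof}
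By Proposition~\ref{prop:lim}, the normal form of $S$ has order at most $j$. Put $Q_n:=\sum_cI_n(G_c^*)$ for all $n\geq1$. Then $S-Q$ has a normal form of order below $j$, so $[S-Q]_j=0$. Lemma~\ref{lem:var}(b) and homogeneity give
\[
\|I_n(G_c^*)\|_2^2\leq n^j\sup_{u\in\Delta_c}\|G_c^*(u,1)\|^2\leq Cn^j\int_{\Delta_c}\|G_c^*(u,1)\|^2\,du .
\]
The second inequality is the equivalence of norms on scalar polynomials of degree at most $k$, applied to each coordinate in an orthonormal basis. By Lemma~\ref{lem:split}(c) and \eqref{eq:iso}, the integral is at most $[S]_j^2$.
\end{proof}

\begin{lemma}[Descent]\label{lem:desc}
If $S\in\cS(R)$ and $[S]_j=0$, then $|S|_{j-1}\leq C\sqrt R\,|S|_j$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\|S_n\|_2^2$ is a polynomial in $n$ for $n>2R$.} Take two block sums of span at most $R$, each a monomial times a tensor, with tensors $F$ and $F'$. For admissible tuples $t$ and $t'$, split the union of all their intervals into maximal runs of consecutive dates. At most $2R$ dates of $[1,n]$ are covered, so the two half-lines lie in different runs.

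Fix which intervals belong to each run, and their positions within it. There are finitely many such patterns. For each pattern, $\E F[t]F'[t']$ is constant because the base is i.i.d. The pairs $(t,t')$ with a given pattern correspond to gap lengths $y_0,\ldots,y_p\geq1$ with $\sum_iy_i=n-h$, where $h\leq2R$ is fixed. The monomials are polynomials in $y$, and for $n>h$,
\[
\sum_y\prod_{i=0}^p\binom{y_i-1}{\alpha_i}=\binom{n-h-1}{p+\sum_i\alpha_i}.
\]
The products on the left span all polynomials in $y$, and the right side is a polynomial in $n$. This proves the claim.

\emph{Step 2: interpolation.} Since $[S]_j=0$, the polynomial has degree at most $j-1$. Its values at $3R,6R,\ldots,3jR$ are at most $CR^j|S|_j^2$. Lagrange interpolation gives $\|S_n\|_2^2\leq C(n/R)^{j-1}R^j|S|_j^2$ for $n\geq3R$. For $n<3R$, use $n^j\leq3Rn^{j-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ned}}

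\paragraph{Part (a).} Write $S$ for the centred sequence $(S_n-\E S_n)$, and put $j_0:=2k-q$. For $j_0\leq j\leq2k$, say that $(\mathrm H_j)$ holds if there are an integer $A$ and sequences $S^{(i)}\in\cS(A2^i)$, $i\geq0$, such that
\[
S_n=\sum_iS_n^{(i)}\ \text{ in }L_2\text{ for each }n,\qquad\sum_i2^{i(j-j_0)/2}|S^{(i)}|_j<\infty .
\]

\emph{Step 1: $(\mathrm H_{2k})$ holds.} Let $S^{[r]}$ be the centred sum built from the kernels $\varphi^{[r]}_\gamma$, and let $r_i:=D2^i$. Put $S^{(0)}:=S^{[r_0]}$ and $S^{(i)}:=S^{[r_i]}-S^{[r_{i-1}]}$ for $i\geq1$. Lemma~\ref{lem:group} and the remark after Proposition~\ref{prop:nf} give $S^{(i)}\in\cS(A2^i)$ for some $A$.

There are at most $n^k$ summands. Hence $|S^{(i)}|_{2k}\leq2\rho_{r_{i-1}}$ for $i\geq1$, and $S^{[r]}_n\to S_n$ in $L_2$. Also $|S^{(0)}|_{2k}<\infty$, because its summands have finitely many laws. Since $\rho_r$ is non-increasing, the hypothesis gives $\sum_i2^{iq/2}\rho_{r_i}<\infty$.

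\emph{Step 2: $(\mathrm H_j)$ gives a limit at scale $n^{j/2}$.} Each $S^{(i)}$ has a normal form of order at most $j$. By Proposition~\ref{prop:lim}, the variables $n^{-j/2}S^{(i)}_n$ converge jointly to limits $Z^{(i)}$, with $\|Z^{(i)}\|_2\leq|S^{(i)}|_j$. The series over $i$ converges in $L_2$ uniformly in $n$. Hence $n^{-j/2}S_n$ converges in law, and with second moments, to $Z_j:=\sum_iZ^{(i)}$.

The variable $Z_j$ is centred. For $j=2k$ it is constant, so $Z_{2k}=0$. For $j<2k$, the restrictions in Definition~\ref{def:L} define closed linear spaces of kernels, so $Z_j$ satisfies them with $s=2k-j$. Thus \eqref{eq:main} holds if $Z_j\neq0$. If $Z_j=0$, then $[S]_j=0$.

\emph{Step 3: if $j>j_0$ and $[S]_j=0$, then $(\mathrm H_j)$ implies $(\mathrm H_{j-1})$.} Put
\[
P^{(i)}:=\sum_{h\leq i}S^{(h)},\qquad\tau_i:=\sum_{h>i}|S^{(h)}|_j .
\]
Since $[S]_j=0$, one has $[P^{(i)}]_j\leq\tau_i$. Lemma~\ref{lem:lift} gives $Q^{(i)}\in\cS(C_kA2^i)$ with $[P^{(i)}-Q^{(i)}]_j=0$ and $|Q^{(i)}|_j\leq C\tau_i$. With $P^{(-1)}=Q^{(-1)}=0$, define
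\[
\widetilde S^{(i)}:=(P^{(i)}-Q^{(i)})-(P^{(i-1)}-Q^{(i-1)})=S^{(i)}-Q^{(i)}+Q^{(i-1)} .
\]
These sequences lie in $\cS(C_kA2^i)$. They still sum to $S$, because $|Q^{(i)}|_j\to0$. The first expression shows that $[\widetilde S^{(i)}]_j=0$, and the second that $|\widetilde S^{(i)}|_j\leq C\tau_{i-1}$. Lemma~\ref{lem:desc} now gives $|\widetilde S^{(i)}|_{j-1}\leq C2^{i/2}\tau_{i-1}$. Therefore
\[
\sum_i2^{i(j-1-j_0)/2}|\widetilde S^{(i)}|_{j-1}\leq C\sum_h|S^{(h)}|_j\sum_{i\leq h}2^{i(j-j_0)/2}\leq C\sum_h2^{h(j-j_0)/2}|S^{(h)}|_j<\infty,
\]
where the second inequality uses $j>j_0$.

\emph{Assembly.} Descend from $j=2k$. Either some $Z_j$ with $j\geq j_0$ is non-zero, which gives \eqref{eq:main} with $s\leq q$, or $[S]_{j_0}=0$. The latter says that $\V[U_n]=o(n^{-q})$.

\paragraph{Part (b).} Let $r$ range over $\{2^{2^l}:l\geq1\}$. Let $\varepsilon_t$ have independent standard normal coordinates $\varepsilon_t^{r,a}$, $1\leq a\leq k$. Put
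\[
Y_t^{r,a}:=r^{-3/2}\sum_{|h|<r}(r-|h|)\varepsilon^{r,a}_{t+h},\qquad W_t^{r,a}:=Y_t^{r,a}-Y_{t-1}^{r,a}.
\]
Then $\V[Y_t^{r,a}]\in[2/3,1]$ and $\V[W_t^{r,a}]=2r^{-2}$. Take the $V$-statistic with kernel $\sum_rr^{k-q/2}\prod_aw_a^{r,a}$. At any tuple of observations, the terms of this series are independent and centred, with variances $2^kr^{-q}$. Dropping the scales larger than the window verifies Assumption~\ref{ass:ned} at the stated rate.

Telescoping gives $S_n=\sum_rr^{k-q/2}\prod_a(Y_n^{r,a}-Y_0^{r,a})$. Hence
\[
\V[S_n]=\sum_rr^{2k-q}v_r(n)^k,\qquad v_r(n):=\V[Y_n^{r,1}-Y_0^{r,1}]\leq\min\{4,2n^2/r^2\},
\]
and $v_r(n)\geq4/3$ when $n\geq2r$.

If $q<2k$, then $n^q\V[U_n]=n^{q-2k}\V[S_n]$ is bounded away from zero along $n=2r$. It tends to zero along $n=r^{3/2}$, since the scale after $r$ is $r^2$. If $q=2k$, then $\V[S_n]\to\infty$ while $\V[S_n]=O(\log n)$. In either case both alternatives fail. \qed

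\section{Proofs for Feasible Inference}\label{app:inf}

\subsection{Proof of Theorem~\ref{thm:inf}}

\paragraph{Part (a).} Let $S_n$ be the sum of $\varphi$ over the increasing tuples whose gaps all exceed $m$. It has the form \eqref{eq:stat} with $D=m+1$, and Assumption~\ref{ass:mom} holds. The number of such tuples is asymptotic to $n^k/k!$.

First, if $S_n$ is almost surely constant for all large $n$, then $\varphi$ is almost everywhere constant. For $k=1$ this follows from $S_n-S_{n-1}=\varphi(W_n)$. For $k>1$, the difference $S_n-S_{n-1}$ is the analogous order-$(k-1)$ sum over the dates $1,\ldots,n-m-1$, with kernel $\varphi(\cdot,W_n)$. The variable $W_n$ is independent of those observations. Hence, for $P$-almost every $w$ and all large $n$, the sum with kernel $\varphi(\cdot,w)$ equals a constant that does not depend on $w$. By induction on $k$, $\varphi(\cdot,w)$ is almost everywhere constant, and its value does not depend on $w$.

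Theorem~\ref{thm:m} therefore gives $n^{s/2}(\hat\theta_n-\theta)\dto Z$, with convergence of second moments and $\sigma^2:=\E Z^2>0$. In particular, the squares are uniformly integrable.

The $L\to\infty$ blocks are i.i.d., and $b^{s/2}(\hat\theta_n-\theta)\to0$ in probability. The weak law for uniformly integrable arrays with i.i.d.\ rows gives $b^sv_b\to\sigma^2$ and $(2b)^sv_{2b}\to\sigma^2$ in probability. Thus $v_b/v_{2b}\to2^s$. It follows that $\Prob(\hat s=s)\to1$ and that $n^s\hat\sigma_n^2\to\sigma^2$ in probability.

\paragraph{Parts (b) and (c).} By the same weak law, the empirical distribution function of $b^{s/2}(\hat\theta_{b,i}-\hat\theta_n)$ converges in probability to that of $Z$ at each continuity point. Let $z_p^-$ and $z_p^+$ be the smallest and largest $p$-quantiles of $Z$. For every $\eta>0$, with probability tending to one,
\[
z_p^--\eta\leq n^{s/2}\hat z_p\leq z_p^++\eta .
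\]
This gives the bound on the length. For $\delta>0$, the portmanteau theorem gives
\[
\limsup_n\Prob(\theta\notin\mathrm{CI}_\delta)\leq\Prob\big(Z\geq z^-_{1-\alpha/2}+\delta\sigma/2\big)+\Prob\big(Z\leq z^+_{\alpha/2}-\delta\sigma/2\big)\leq\alpha .
\]
If $Z$ has no atoms, its distribution function is continuous and equals $p$ on $[z_p^-,z_p^+]$. Letting $\eta\downarrow0$ then shows that each of the two tail errors of $\mathrm{CI}_0$ tends to $\alpha/2$. \qed

\end{document}
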